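# The Largest Budget Saving from Adaptive Experimentation for Bounded Linear Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Active experimentation lets earlier outcomes decide who is enrolled next. We determine, up to constants, the largest factor by which this can reduce the budget of the best single-batch experiment. Outcomes are binary, the treatment effect is exactly linear in $d$ known features, and each of $n$ covariate profiles can be enrolled repeatedly. Accuracy is worst-case $L_2$ error at confidence $0.9$, and the single batch is allowed $A$ times the error, for any fixed $A\ge35$. For an adaptive budget $B$, the largest saving over all populations has order
$$1+\min\Big\{\ell,\sqrt{d\ell/B}\Big\},\qquad \ell=\min\{B,\ d,\ \log(e+n/B)\}.$$
This holds for all $d$, $n$ and $B$. At $B=d$, the largest saving has order $\sqrt{\log d}$ with $d^2$ profiles and $\sqrt d$ with exponentially many. The examples assume nothing about the effect beyond linearity and bounded outcomes. An unlimited, arbitrarily confounded observational log changes only the constants, provided its outcome rates stay away from $0$ and $1$.

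## 1. Introduction

Personalized decisions rely on estimates of the conditional average treatment effect (CATE), and the randomized units behind those estimates are expensive. J. Gao et al. (2026) propose spending a budget of $B$ units over several rounds, with an observational log and earlier outcomes guiding enrollment. Their theory assumes bounded outcomes and a CATE that is linear in $d$ features. On a population of $d$ equally likely segments, they give a lower bound of order $\sqrt{d/B}$ for all adaptive policies. They describe the remaining benefit of active sampling as an improvement in constants.

That lower bound concerns one population. An experimenter who knows the target population can optimize a single batch for it before seeing any outcome. This raises a different question: *on a given population, how much budget can further rounds save over the best single batch?*

Classical optimal design suggests that they save little, because the information matrix of a linear model does not involve the outcomes. Polynomial gains are known for best-arm identification (Maiti et al., 2026) and for noiseless approximation under mixed-norm constraints (Heinrich, 2023). Neither result covers $L_2$ estimation in this model.

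The answer turns on boundedness. Each covariate profile imposes a constraint $|\tau(x)|\le1$, even if nobody with that profile is enrolled. Enough such constraints create structure that outcome feedback can exploit. In the model of Section 2, our contributions are as follows.

**(i)** We convert any adaptive experiment into a single batch. The error grows by a factor of at most $35$, and the budget by a factor $O(1+\min\{\ell,\sqrt{d\ell/B}\})$.

**(ii)** We show that this budget factor is optimal for all $d,n,B$, whatever constant loss of accuracy is allowed. The examples add profiles to the segment population of J. Gao et al.

**(iii)** We extend both results to confounded logs with nondegenerate outcome rates, and show that the upper bound fails for some degenerate logs.

Section 2 defines the problem. Section 3 gives the constructions, Section 4 states the results, and Section 5 concludes. Appendix A discusses related work, and Appendix B contains the proofs.

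## 2. Problem Formulation

**Notation.** The positive constants $c,C$ are universal unless a subscript shows a dependence. A *population* consists of four known objects:

- a finite set $\mathcal X$ of covariate profiles;
- a distribution $P_X$ with full support on $\mathcal X$;
- a feature map $\phi:\mathcal X\to\mathbb R^d$;
- a radius $S>0$.

Write $\tau_\theta(x)=\langle\theta,\phi(x)\rangle$. A *design* is a distribution $\xi$ on $\mathcal X$. We put $M(\xi)=\mathbb E_\xi[\phi\phi^\top]$ and $\|f\|_\xi^2=\mathbb E_\xi f^2$. After restricting to the span of the features, $Q=M(P_X)^{1/2}$ is invertible. The error of an estimate is the PEHE risk $\mathcal R(\hat\tau)=\|\hat\tau-\tau\|_{P_X}$.

**Assumption 2.1 (Bounded linear effects).** A unit with profile $x$ and treatment $t\in\{0,1\}$ has outcome $Y\sim\mathrm{Bern}(\mu_t(x))$, independently of the past. The CATE $\tau=\mu_1-\mu_0$ equals $\tau_\theta$ for some $\|\theta\|_2\le S$. The means are otherwise arbitrary.

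The possible parameters form the symmetric convex set
$$\Theta=\{\theta:\ \|\theta\|_2\le S,\ \max_x|\tau_\theta(x)|\le1\}.$$

**Assumption 2.2 (Unlimited pool and randomization).** Every profile can be enrolled any number of times. Treatment is randomized with a chosen probability in an interval $[f_{\min},f_{\max}]$ that contains $1/2$.

Our algorithms always use probability $1/2$. Then $Z=(2T-1)(2Y-1)\in\{\pm1\}$ has conditional mean $\tau(X)$. For $N$ units drawn independently from a design with $M(\xi)\succ0$,
$$\hat\theta_\xi=\frac1N M(\xi)^{-1}\sum_{t=1}^N\phi(X_t)Z_t\quad\text{is unbiased, with covariance}\preceq\frac{M(\xi)^{-1}}{N}.\tag{1}$$

**Protocol.** In each of $K$ rounds, a procedure chooses a batch of profiles and treatment probabilities, using earlier rounds and a random seed. It has budget $B$ if it never enrolls more than $B$ units. It is *$\varepsilon$-accurate* if $\mathcal R(\hat\tau)\le\varepsilon$ with probability at least $0.9$ under every model in Assumption 2.1. Let $N_K(\varepsilon)$ be the least budget of such a procedure. Thus $N_1$ refers to a single batch and $N_\infty$ to full adaptivity.

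**Objective.** For $A\ge1$, let $G_A(d,n,B)$ be the least $G\ge1$ such that
$$N_\infty(\varepsilon)\le B\quad\Longrightarrow\quad N_1(A\varepsilon)\le GB$$
for every $\varepsilon>0$ and every population with at most $d$ features and at most $n$ profiles. Throughout, $d,n,B$ are positive integers and
$$\ell=\min\{B,\ d,\ \log(e+n/B)\},\qquad \Lambda=\min\Big\{\ell,\sqrt{d\ell/B}\Big\}.$$

## 3. Methodology

### 3.1 Replacing an adaptive experiment by one batch

Fix an $\varepsilon$-accurate procedure with budget $B$. For $f:\mathcal X\to[-1,1]$, a *dry run at $f$* executes it on simulated outcomes with means
$$\mu_t(x)=\tfrac12+\tfrac14(2t-1)f(x).$$
The simulated CATE is $f/2$. The dry run returns the $\bar\theta\in\Theta$ that minimizes $\|\tau_{\bar\theta}-2\hat\tau\|_{P_X}$. Dry runs use no budget.

Algorithm 1 repeats dry runs at a rough pilot estimate to obtain a list that is likely to contain an accurate answer. It then selects from the list. A larger pilot shortens the list, and balancing the pilot against the cost of selection gives the budget $\sqrt{Bd\ell}$.

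> **Algorithm 1: Single-batch replacement**
>
> Take $U,\xi,\zeta$ from Lemma 4.1. Take a design $\xi_G$ with $\max_x\phi(x)^\top M(\xi_G)^{-1}\phi(x)\le d$, which exists by Kiefer and Wolfowitz (1960). Set $H=17\Lambda B/\ell$ and $L=\lceil4e^{2H+1}\rceil$.
>
> 1. **Enroll** three independent samples at once: $\lceil\Lambda B\rceil$ units from $\xi_G$, $60000B$ units from $\xi$, and $\lceil4096\,\ell\log(50L)\rceil$ units from $\zeta$.
> 2. **Pilot.** If $\Lambda=\ell$, put $\hat f=0$. Otherwise let $\hat f$ be $\langle\hat\theta_{\xi_G},\phi\rangle$ clipped to $[-1,1]$.
> 3. **List.** Obtain $\theta^{(1)},\dots,\theta^{(L)}$ from independent dry runs at $\hat f$. Put
> $$\mathcal C_j=\{\tau_\vartheta:\ \vartheta\in\Theta,\ \|Q(\vartheta-\theta^{(j)})\|_2\le2\varepsilon,\ \|U(\vartheta-\hat\theta_\xi)\|_2\le\varepsilon\},$$
> and discard $j$ if $\mathcal C_j$ is empty.
> 4. **Compare** every pair with $\|Q(\theta^{(i)}-\theta^{(j)})\|_2>33\varepsilon$. Let $(f_i,f_j)\in\mathcal C_i\times\mathcal C_j$ be a closest pair in $\|\cdot\|_\zeta$. Over the third sample, sum
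> $$W=(f_i-f_j)(X)\,\big(Z-\tfrac12(f_i+f_j)(X)\big).$$
> Candidate $i$ wins if the sum is positive, and $j$ wins otherwise.
> 5. **Return** $\tau_{\theta^{(j)}}$ for an unbeaten $j$, or $0$ if there is none.

### 3.2 A population that rewards feedback

Fix $A\ge1$, and put $\beta=1/(60000A^2)$ and $\rho=15/\beta^2$. Choose integers $k\ge1$ and $m\ge\rho^2$, and a perfect square $g\ge1$. Set $D=kmg$ and $\eta=\rho/\sqrt m\le1$.

Index the coordinates of $\mathbb R^D$ by $(i,j,v)\in[k]\times[m]\times[g]$. *Block $i$* consists of the $mg$ coordinates with first index $i$, and $x_i$ is the restriction of $x$ to that block. On both $\mathbb R^D$ and $\mathbb R^{k\times m}$, define
$$\|x\|_*=\max\{\|x\|_2,\ \eta\max_i\|x_i\|_1\}.$$

Take a $\frac12$-net of the $\|\cdot\|_*$ unit ball of $\mathbb R^{k\times m}$, consisting of at most $5^{km}$ points of that ball. Close it under coordinate sign changes and cyclic shifts of $i$ and $j$. Call the result $\mathcal N$, so that $|\mathcal N|\le20^{km}$.

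There is an $8$-regular multigraph on $[g]$ whose nontrivial adjacency eigenvalues have modulus at most $5\sqrt2$ (Margulis, Gabber and Galil; see Hoory et al., 2006, Theorem 8.2). For a walk $\omega=(v_1,\dots,v_m)$ in this graph, *placing $y\in\mathbb R^{k\times m}$ on $\omega$* means putting $y_{ij}$ at coordinate $(i,j,v_j)$ and zero elsewhere.

The population $\mathcal P(k,m,g)$ has $\phi(x)=x$ and two equally likely parts.

- **Segments:** a uniformly random standard basis vector of $\mathbb R^D$.
- **Additional profiles:** a uniform element of $\mathcal N$, placed on a uniformly random walk.

We set $S=\sqrt D$, which excludes nothing because the segments force $\|\theta\|_\infty\le1$. The symmetries of $\mathcal N$ make $M(P_X)$ a multiple of the identity. Counting the $g8^{m-1}$ walks, we obtain
$$|\mathcal X|\le ge^{6km},\qquad \max_{x\in\mathcal X}\|x\|_*\le1,\qquad \frac{I}{2D}\preceq M(P_X)\preceq\frac ID.\tag{2}$$

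The following procedure enrolls only segments.

> **Algorithm 2: Screen, then estimate**
>
> To *probe* a block, pick one of its segments uniformly and enroll $m$ units there. The probe *fires* if their mean satisfies $|\bar Z|>2\beta\eta$. Put $\nu=\lceil\beta^{-4}\log(1000/\beta)\rceil$ and $s_1=\lceil\log(ek)\rceil$.
>
> 1. **Screen.** For $s=1,\dots,s_1$, probe each surviving block $\nu s$ times. Keep the block if at least a fraction $2\beta^2$ of these probes fire.
> 2. **Estimate.** Enroll $m$ fresh units in every segment of every surviving block, and estimate its coordinate by $\bar Z$. Estimate all other coordinates by $0$.
>
> The two-round version runs only stage $s=s_1$ of the screening.

## 4. Theoretical Analysis

### 4.1 An upper bound for every population

The main step shows that selecting from a list costs only $O(\ell)$ units per bit. The existence of an accurate adaptive procedure splits the error into two parts. One can be estimated linearly from $O(B)$ units. The other is easy to detect under a fixed design whenever it is large.

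**Lemma 4.1 (Splitting).** *Under Assumptions 2.1–2.2, suppose $N_\infty(\varepsilon)\le B$. There are a matrix $U$ and designs $\xi,\zeta$, with $M(\xi)\succ0$, such that*
$$\operatorname{tr}\big(UM(\xi)^{-1}U^\top\big)\le1200B\varepsilon^2$$
*and, for all $h\in2\Theta$,*
$$\|Uh\|_2\le2\varepsilon\ \text{ and }\ \|Qh\|_2\ge29\varepsilon\quad\Longrightarrow\quad\|\tau_h\|_\zeta^2\ge\frac1{64\ell}.$$

**Theorem 4.2 (One batch suffices).** *Under Assumptions 2.1–2.2, if $N_\infty(\varepsilon)\le B$, then*
$$N_1(35\varepsilon)\le C(1+\Lambda)B.$$

The adaptive procedure may use any acquisition score, any estimator, and adaptively chosen treatment probabilities. The theorem therefore also limits the worst-case gain from optimizing enrollment and randomization together, a direction proposed by J. Gao et al.

### 4.2 A matching example

**Lemma 4.3 (Boundedness forces block structure).** *On $\mathcal P(k,m,g)$, every $\theta\in\Theta$ can be written as $w+b$ with*
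$$\sum_i\|w_i\|_\infty\le14\eta,\qquad\|b\|_2\le14\sqrt g.$$

Hence only a few blocks can matter, although any one block can carry an arbitrary sign pattern of amplitude $\eta$. An adaptive experiment finds the relevant blocks cheaply. A single batch has to pay for all $k$.

**Theorem 4.4 (Separation).** *Under Assumptions 2.1–2.2 on $\mathcal P(k,m,g)$, with $\varepsilon=\eta/(A\sqrt{32k})$,*
$$N_\infty(\varepsilon)\le C_A(km+m^2g),\qquad N_2(\varepsilon)\le C_A\big(km\log(ek)+m^2g\big),$$
*while*
$$N_1(A\varepsilon)\ge c_A\,km^2g.$$

When $k\le mg$, a budget $B\asymp m^2g$ thus achieves error of order $k^{-1}\sqrt{D/B}$. The least-squares analysis of J. Gao et al. (Corollary 4.6) cannot detect this gain. Its integrated leverage $\operatorname{tr}(M(P_X)V_0^{-1})$, where $V_0=\sum_t\phi(X_t)\phi(X_t)^\top$, is at least $D/(2B)$ for every choice of $B$ units.

### 4.3 The optimal order

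**Theorem 4.5 (Main result).** *Under Assumptions 2.1–2.2, for every $A\ge35$ and all $d,n,B$,*
$$c_A(1+\Lambda)\ \le\ G_A(d,n,B)\ \le\ C(1+\Lambda).$$
*If $B\ge\ell\log(e\ell)$, the same bounds hold with $N_2$ in place of $N_\infty$ in the definition of $G_A$.*

| Regime | Order of the largest saving |
|---|---|
| $n=O(B)$ | $1$ |
| $B=d$ and $n=d^a$, for fixed $a>1$ | $\sqrt{\log(ed)}$ |
| $B\ge d$ and $n\ge Be^d$ | $1+d/\sqrt B$ |
| $d$ unrestricted | $\min\{B,\log(e+n/B)\}$ |

In the sense of $G_A$, adaptivity improves only constants on every population exactly when $\ell=O(1)$ or $d\ell=O(B)$. The segment population, with $n=d$ and $B\ge d$, belongs to the first row.

### 4.4 The role of observational data

An unlimited log reveals $o_{ty}(x)=P_{\rm obs}(T=t,Y=y\mid X=x)$. Suppose the two sources share their potential-outcome distributions, and allow arbitrary confounding. The log then restricts the model exactly to the bounds of Manski (1990):
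$$o_{t1}(x)\le\mu_t(x)\le1-o_{t0}(x).\tag{3}$$
Define $N_K^{\rm obs}$ like $N_K$, but with the log known and accuracy required only for models satisfying (3).

**Proposition 4.6 (Confounded logs).** *Assumptions 2.1–2.2 are in force.*

*(i) Suppose $\gamma\le P_{\rm obs}(Y\ne T\mid X=x)\le1-\gamma$ for all $x$, where $\gamma>0$. Then, for every $K$,*
$$N_K(\varepsilon/\gamma)\le N_K^{\rm obs}(\varepsilon)\le N_K(\varepsilon).$$
*Hence Theorem 4.5 holds for such logs when $A\ge35/\gamma$, with lower constant $c_{A/\gamma}$.*

*(ii) Let $A\ge1$, let $d$ be even, and let $B\ge C_Ad\log(ed)$. There are a population with $d$ features and $3d/2+1$ profiles, a log with $Y=T$, and an $\varepsilon>0$ such that*
$$N_2^{\rm obs}(\varepsilon)\le B,\qquad N_1^{\rm obs}(A\varepsilon)\ge c_AdB.$$

The condition in (i) holds whenever the logged outcome rates lie in $[\gamma,1-\gamma]$. It requires no overlap, so it covers deterministic targeting policies. The log in (ii) reveals the sign of the effect, which destroys the symmetry of $\Theta$.

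## 5. Conclusion

We determined the order of the largest budget saving from outcome feedback for bounded linear treatment effects, allowing a constant factor in accuracy. The saving is at most logarithmic in the number of covariate profiles. On rich populations it can be polynomial in $d$, and it falls to a constant once $B$ reaches order $d^2$.

The comparison is worst-case over outcome models, so it does not limit gains at a particular model with unequal variances. It assumes exact linearity and repeated enrollment of profiles. Algorithm 1 can take exponential time, and the constants are not optimized. We leave open the largest saving at equal accuracy ($A=1$) and the case in which each profile can be enrolled only once.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
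- Arias-Castro, E., Candès, E. J., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Fontaine, X., Perrault, P., Valko, M., and Perchet, V. (2021). Online A-optimal design and active linear regression. *ICML*.
- Gao, E., Zhang, L., Fawkes, J., et al. (2026). Observationally informed adaptive causal experimental design. arXiv:2603.03785.
- Gao, J., Su, X., Ma, M., et al. (2026). Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021.
- Gill, R., and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
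- Heinrich, S. (2023). Randomized complexity of vector-valued approximation. arXiv:2306.13697.
- Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.
- Juditsky, A., and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.
- Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Krieg, D., Novak, E., and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- Tao, S. (2026). The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.

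## Appendix A. Related Work

**(i) Budgeted experiments.** We use the bounded linear model and the risk of J. Gao et al. (2026). Their lower bound concerns the hardest population, and our results are consistent with its $\sqrt{d/B}$ order. E. Gao et al. (2026) obtain faster rates when the confounding bias is smoother than the outcomes. Fontaine et al. (2021) use feedback to learn unequal variances. Tao (2026) studies the minimax value of outcome feedback for a single Bernoulli mean.

**(ii) Gaps between adaptive and fixed designs.** The idea of locating a block by its energy before estimating it appears in Heinrich (2023) and Maiti et al. (2026), and Algorithm 2 follows it. Our construction obtains the block structure from outcome boundedness alone. Its lower bound allows every constraining profile to be enrolled, and its profile count is small enough to match Theorem 4.2.

| Work | Setting | Conclusion about adaptivity |
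|---|---|---|
| Arias-Castro et al. (2013) | Sparse vectors, Gaussian noise | At most a logarithmic gain |
| Heinrich (2023) | Mixed-norm balls, no noise | An example with polynomial gain |
| Krieg et al. (2024) | Convex sets, no noise | Bounds on the gain in convergence rate |
| Maiti et al. (2026) | Linear best-arm identification | An example with polynomial gain |
| This paper | Bounded linear CATE, $L_2$ error | Matching orders for all $d,n,B$, with constant accuracy loss |

**(iii) Techniques.** The duality between linear estimators and Gaussian priors is classical (Donoho et al., 1990). Juditsky and Nemirovski (2018) use it on sets such as $\Theta$ to show that, for a fixed Gaussian experiment, linear estimators lose only a logarithmic factor in risk. Here the design is also optimized, the competitor is adaptive, and the accuracy loss must be constant. Step 2 of Section B.2 adapts the proof of the van Trees inequality (Gill and Levit, 1995). Selection by pairwise tests between convex sets is due to Le Cam and Birgé (see Birgé, 1983). Sampling along expander walks is standard (Hoory et al., 2006).

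## Appendix B. Theoretical Analysis

### B.1 Setup

Pad an $\varepsilon$-accurate procedure so that it always enrolls exactly $B$ units. Let $\mathbb P_f$ be the law of its dry run at $f$, including the seed. Let $\xi_f(x)$ be the expected fraction of units with profile $x$. We use the subscript $\theta$ when $f=\tau_\theta$.

For $\theta\in\Theta$, the simulated model is admissible with parameter $\theta/2$. Projection onto a convex set is a contraction, so
$$\mathbb P_\theta\big(\|Q(\bar\theta-\theta)\|_2\le2\varepsilon\big)\ge0.9.\tag{4}$$
All simulated means lie in $[\frac14,\frac34]$. The chain rule and the bound $\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le\tfrac B3\|f-f'\|_{\xi_f}^2.\tag{5}$$
The score is a sum of martingale differences, so the Fisher information of $\mathbb P_\theta$ is likewise at most $\frac B3M(\xi_\theta)$.

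### B.2 Proof of Lemma 4.1

Suppose first that $\ell=B$. Take $U=0$, $\xi=P_X$ and $\zeta=\xi_0$. If $h\in2\Theta$ and $\|Qh\|_2\ge29\varepsilon$, the events in (4) for $0$ and $h/2$ are disjoint. The two laws are therefore at total variation distance at least $0.8$. Pinsker's inequality and (5) give $1.28\le\frac B{12}\|\tau_h\|_\zeta^2$, which suffices.

From now on, $\ell=\min\{d,\log(e+n/B)\}$. Define the compact convex set
$$\mathcal G=\Big\{\Gamma\succeq0:\ \max_x\phi(x)^\top\Gamma\phi(x)\le\frac1{64\ell},\ \ \operatorname{tr}\Gamma\le\frac{S^2}8\Big\}.$$
For the first two steps, fix a positive definite $\Gamma\in\mathcal G$.

**Step 1: a prior on $\Theta$ with small Fisher information.** Consider the norm whose unit ball is $\operatorname{conv}(\pm\phi(\mathcal X))$. Let $\mathcal X'\subseteq\mathcal X$ index a maximal $\frac12$-separated set of features in this norm. Then $|\mathcal X'|\le\min\{n,5^d\}$, and
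$$\max_{\mathcal X}|\tau_\theta|\le2\max_{\mathcal X'}|\tau_\theta|\quad\text{for all }\theta.$$
For either value of $\ell$, we have $|\mathcal X'|e^{-2\ell}\le B$.

Let $\chi(y)=\cos^2(\frac\pi2(|y|-1)_+)$ for $|y|\le2$, and $\chi(y)=0$ otherwise. This function is even and log-concave, and its derivative is Lipschitz. With $u=-\log\chi$, direct differentiation shows that $\chi u''$ and $\chi u'/y$ are at most $5\cdot\mathbf 1\{|y|>1\}$ almost everywhere on $(-2,2)$. Define a density supported in $\Theta$ by
$$q(\theta)\propto e^{-\theta^\top\Gamma^{-1}\theta/2}\ \chi(2\|\theta\|_2/S)\prod_{x\in\mathcal X'}\chi(4\tau_\theta(x)).$$
It has compact support and a Lipschitz gradient, so $\int\nabla^2q=0$. Its Fisher information is therefore $J_q=\mathbb E_q[-\nabla^2\log q]$, a sum of one term for each factor.

Let $q'$ be the density obtained by deleting one factor $\chi$ and renormalizing. It is proportional to the density of $V\sim N(0,\Gamma)$ times an even log-concave function $F$. Anderson's (1955) inequality states that $\mathbb EF(V+z)\le\mathbb EF(V)$ for all $z$. Thus
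$$\mathbb E_{q'}e^{\langle a,\theta\rangle}=e^{a^\top\Gamma a/2}\,\frac{\mathbb EF(V+\Gamma a)}{\mathbb EF(V)}\le e^{a^\top\Gamma a/2}.$$
In particular, $\mathbb E_{q'}\theta\theta^\top\preceq\Gamma$.

Let $p$ be the $q'$-probability that the argument of the deleted factor exceeds $1$ in modulus. We have $\mathbb E_q[\,\cdot\,]=\mathbb E_{q'}[\chi\,\cdot\,]/\mathbb E_{q'}\chi$ and $\mathbb E_{q'}\chi\ge1-p$. There are two kinds of factor.

- For $x\in\mathcal X'$, Chernoff's bound gives $p\le2e^{-2\ell}$. Its term is at most $\frac{80p}{1-p}\phi(x)\phi(x)^\top\preceq220e^{-2\ell}\phi(x)\phi(x)^\top$.
- For the radial factor, Markov's inequality gives $p\le\frac12$. The Hessian has eigenvalues $4u''(y)/S^2$ and $4u'(y)/(yS^2)$, where $y=2\|\theta\|_2/S$. Its term is at most $20I/S^2\preceq3\Gamma^{-1}$.

With $\xi'$ uniform on $\mathcal X'$, we conclude that
$$\Gamma^{-1}\preceq J_q\preceq4\Gamma^{-1}+220B\,M(\xi').$$

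**Step 2: a van Trees inequality in probability.** Draw $\theta\sim q$ and perform a dry run at $\theta$. Let $\sigma$ be the gradient in $\theta$ of the log joint density, and put $J=\mathbb E\sigma\sigma^\top$. This matrix is $J_q$ plus the average Fisher information of the run. Hence
$$0\prec J\preceq4\big(\Gamma^{-1}+56B\,M(\xi)\big)$$
for a mixture $\xi$ of $\xi'$ and $\mathbb E_q\xi_\theta$. Since the features of $\mathcal X'$ span, $M(\xi)\succ0$.

Let $\psi$ be the Euclidean projection onto the centered ball of radius $r>2\varepsilon$. Its Jacobian is positive semidefinite almost everywhere, and equals $I$ inside the ball. Put
$$\kappa=\operatorname{tr}(QJ^{-1}Q),\qquad \Phi=J^{-1}Q\,\psi\big(Q(\theta-\bar\theta)\big).$$
With the run held fixed, $\operatorname{div}_\theta\Phi=\operatorname{tr}(\nabla\psi\,QJ^{-1}Q)$. This is nonnegative, and it equals $\kappa$ on the event in (4). Integration by parts and Cauchy–Schwarz give
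$$0.9\,\kappa\le\mathbb E\operatorname{div}_\theta\Phi=-\mathbb E\langle\Phi,\sigma\rangle\le r\,\mathbb E\|QJ^{-1}\sigma\|_2\le r\sqrt\kappa.$$
Letting $r\downarrow2\varepsilon$ yields $\kappa\le5\varepsilon^2$. Therefore
$$\operatorname{tr}\Big(Q\big(\Gamma^{-1}+56B\,M(\xi)\big)^{-1}Q\Big)\le20\varepsilon^2.\tag{6}$$

**Step 3: one design for all priors.** For designs with $M(\xi)\succ0$, let
$$\Psi(U,\xi;\Gamma)=\operatorname{tr}\big((Q-U)\Gamma(Q-U)^\top\big)+\frac{\operatorname{tr}(UM(\xi)^{-1}U^\top)}{56B}.$$
Its minimum over $U$ is the left side of (6). So $\inf_{U,\xi}\Psi\le20\varepsilon^2$ for positive definite $\Gamma\in\mathcal G$. This extends to singular $\Gamma\in\mathcal G$: for each $\delta\in(0,1)$, a positive definite member of $\mathcal G$ dominates $(1-\delta)\Gamma$.

The function $\Psi$ is continuous, jointly convex in $(U,\xi)$, and affine in $\Gamma$. Since $\mathcal G$ is compact, Sion's minimax theorem gives one pair $(U,\xi)$ with $\Psi\le21\varepsilon^2$ throughout $\mathcal G$. The trace bound of the lemma follows from $21\cdot56\le1200$.

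**Step 4: the design $\zeta$.** Put $R=Q-U$. Rescaling an arbitrary $\Gamma\succeq0$ into $\mathcal G$ gives
$$\operatorname{tr}(R^\top R\,\Gamma)\le21\varepsilon^2\max_\zeta\operatorname{tr}\Big(\big(64\ell M(\zeta)+8I/S^2\big)\Gamma\Big).$$
Apply the minimax theorem again, over designs and matrices $\Gamma\succeq0$ of trace one. We obtain a design $\zeta$ with
$$R^\top R\preceq21\varepsilon^2\big(64\ell M(\zeta)+8I/S^2\big).$$
For $h$ as in the lemma, $\|Rh\|_2\ge27\varepsilon$ and $\|h\|_2\le2S$. Thus $729\le21(64\ell\|\tau_h\|_\zeta^2+32)$, which implies $64\ell\|\tau_h\|_\zeta^2\ge1$. ∎

### B.3 Proof of Theorem 4.2

Algorithm 1 uses one round. Since $\ell\log(50L)\le34\Lambda B+C\ell$ and $\ell\le B$, its budget is at most $C(1+\Lambda)B$. Let $\theta$ be the true parameter. Each of the following steps fails with probability at most $0.02$.

**Step 1: the pilot.** We claim that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\hat f})\le H$. If $\Lambda=\ell$, then (5) bounds this divergence by $B/3\le H$. Otherwise, (1) gives $\mathbb E(\hat f(x)-\tau_\theta(x))^2\le d/(\Lambda B)$ for every $x$. The design $\xi_\theta$ is deterministic, so (5) bounds the expected divergence by $d/(3\Lambda)=\Lambda B/(3\ell)$. Markov's inequality proves the claim.

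**Step 2: the list.** Let $p$ be the $\mathbb P_{\hat f}$-probability of the event in (4). Data processing gives $H\ge0.9\log(1/p)-\log2$, so $p\ge e^{-2H-1}$. With probability at least $1-e^{-4}$, some candidate $i$ satisfies $\|Q(\theta^{(i)}-\theta)\|_2\le2\varepsilon$. Fix the first such $i$.

**Step 3: the linear part.** By (1) and Lemma 4.1, $\mathbb E\|U(\hat\theta_\xi-\theta)\|_2^2\le0.02\varepsilon^2$. Outside an event of probability $0.02$, it follows that $\tau_\theta\in\mathcal C_i$.

**Step 4: the comparisons.** Condition on everything except the third sample, and suppose $i$ is compared with $j$. The difference of any two parameters from $\mathcal C_i$ and $\mathcal C_j$ satisfies the hypotheses of Lemma 4.1. Hence
$$\Delta^2:=\|f_i-f_j\|_\zeta^2\ge\frac1{64\ell}.$$
Since $f_i$ is the projection of $f_j$ onto the convex set $\mathcal C_i$,
$$\mathbb EW=\langle f_i-f_j,\tau_\theta-f_i\rangle_\zeta+\tfrac12\Delta^2\ge\tfrac12\Delta^2.$$
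Also $|W|\le4$ and $\mathbb EW^2\le4\Delta^2$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{-W/16}\le1-\Delta^2/64$.

With $N$ units in the third sample, the sum is therefore nonpositive with probability at most $e^{-N/(4096\ell)}\le1/(50L)$. By a union bound, $i$ wins all its comparisons with probability at least $0.98$.

On these events $i$ is unbeaten, and every unbeaten candidate is within $33\varepsilon$ of it. The error is at most $35\varepsilon$ with probability at least $0.92$. ∎

### B.4 Proof of Lemma 4.3

Fix $\theta\in\Theta$. By the net property, $|\langle\theta,y\rangle|\le2\|y\|_*$ for every vector $y$ placed on a walk.

Let $x\in\mathbb R^D$ satisfy $\|x\|_2\le g^{-1/2}$ and $\max_i\|x_i\|_1\le1/\eta$. For a uniformly random walk $\omega$, define
$$x^\omega_{ijv}=g\,x_{ijv}\mathbf 1\{v=v_j\}.$$
Each $v_j$ is uniform, so $\mathbb Ex^\omega=x$, $\mathbb E\|x^\omega\|_2^2\le1$ and $\mathbb E\|x_i^\omega\|_1=\|x_i\|_1$.

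By the eigenvalue bound, a function of $v_j$ and a function of $v_{j'}$ have correlation at most $\alpha^{|j-j'|}$, where $\alpha=5\sqrt2/8$. Since $(1+\alpha)/(1-\alpha)\le17$,
$$\operatorname{Var}\|x_i^\omega\|_1\le17\sum_j\mathbb E(g\,x_{ijv_j})^2=17g\|x_i\|_2^2.$$
These variances sum to at most $17$, so $\mathbb E\max_i\|x_i^\omega\|_1\le1/\eta+\sqrt{17}$. As $\eta\le1$,
$$\langle\theta,x\rangle=\mathbb E\langle\theta,x^\omega\rangle\le2\,\mathbb E\|x^\omega\|_*\le2(2+\sqrt{17})\le14.$$
Thus $\theta/14$ belongs to the polar of the set of such $x$. That polar is the convex hull of $\{b:\|b\|_2\le\sqrt g\}$ and $\{w:\sum_i\|w_i\|_\infty\le\eta\}$. ∎

### B.5 Proof of Theorem 4.4

Put $E=\eta^2mg=\rho^2g$, so that $D\varepsilon^2=E/(32A^2)$.

**Step 1: one round.** Suppose a one-round procedure is $A\varepsilon$-accurate with budget $N\le D/(24\eta^2)$. Its enrollment does not depend on $\theta$. For a coordinate $z$, let $e_z=\mathbb E\sum_t\phi_z(X_t)^2$. By (2), these numbers sum to at most $N$. Their sum over some block is therefore at most $N/k$.

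Draw $\theta$ with independent uniform entries $\pm\eta$ on this block and zeros elsewhere. By (2), $\theta\in\Theta$. Consider the dry run at $\theta$.

By (5), flipping coordinate $z$ gives divergence at most $\frac43\eta^2e_z$. The average over the block is at most $\frac43\eta^2N/D\le\frac1{18}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac16$. The two-point testing bound for each coordinate shows that the expected fraction of wrong signs in $\bar\theta$, over this block, is at least $\frac5{12}$.

On the other hand, (2) and (4) give $\|\bar\theta-\theta\|_2^2\le8DA^2\varepsilon^2=E/4$ with probability at least $0.9$. Each wrong sign contributes at least $\eta^2$. The expected fraction is thus at most $\frac14+0.1<\frac5{12}$, a contradiction. Hence $N_1(A\varepsilon)\ge km^2g/(24\rho^2)$.

**Step 2: what the probes detect.** Fix any model. Write $\theta=w+b$ as in Lemma 4.3 and put $a_i=\|w_i\|_\infty/\eta$, so that $\sum_ia_i\le14$. For a probe of any block, with random segment $z$,
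$$\mathbb E(\bar Z-w_z)^2\le\frac{\|b\|_2^2}{mg}+\frac1m\le\frac{197}m.$$
Since $m\eta^2=225/\beta^4$, we get $\mathbb P(|\bar Z-w_z|>\beta\eta)\le\beta^2$.

Call block $i$ *quiet* if $a_i\le\beta$. Its probes fire with probability at most $\beta^2$. At most $14/\beta$ blocks are not quiet.

Call a block *loud* if at least a fraction $4\beta^2$ of its coordinates have $|w_z|>3\beta\eta$. Its probes fire with probability at least $3\beta^2$. The remaining blocks satisfy
$$\sum_{i\text{ not loud}}\|w_i\|_2^2\le E\sum_i(4\beta^2a_i^2+3\beta a_i)\le830\beta E.\tag{7}$$

**Step 3: screening and cost.** Put $\delta=\beta/1000$. By Hoeffding's inequality, stage $s$ keeps a given quiet block, or drops a given loud block, with probability at most $\delta^s$. The probability of ever dropping a loud block is at most $(14/\beta)\sum_{s\ge1}\delta^s\le0.02$.

The expected number of survivors after stage $s$ is at most $14/\beta+k\delta^s$. After stage $s_1$ it is at most $15/\beta$. The expected number of probes is at most
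$$\sum_{s=1}^{s_1}\nu s\,(14/\beta+k\delta^{s-1})\le C_Ak.$$
The two-round version uses $\nu s_1k\le C_Ak\log(ek)$ probes.

Each probe costs $m$ units, and estimating a block costs $m^2g$. The expected costs therefore satisfy the bounds in the theorem. Abort before the cost would exceed $50$ times this bound. By Markov's inequality, this adds failure probability at most $0.02$.

**Step 4: accuracy.** The expected squared error on the surviving blocks is at most $15g/\beta\le\beta E$. It is thus at most $50\beta E$ with probability at least $0.98$.

If every loud block survives, (7) bounds the squared error on the dropped blocks by $1660\beta E+2\|b\|_2^2\le1662\beta E$. With probability at least $0.94$, the total is at most $1712\beta E\le D\varepsilon^2$. By (2), $\mathcal R(\hat\tau)\le\varepsilon$. ∎

### B.6 Proof of Theorem 4.5

The upper bound is Theorem 4.2. For the lower bound, fix a sufficiently small $\delta>0$ depending on $A$. Since $G_A\ge1$, we may assume that $\Lambda$ exceeds a large constant depending on $A$ and $\delta$. Then $B\ge\ell\ge\Lambda$ are large too.

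Put $m_0=\ell/\Lambda=\max\{1,\sqrt{\ell B/d}\}$, so that $m_0^2\le B$. Choose
$$k=\lfloor\delta\Lambda\rfloor,\qquad m=\big\lceil\max\{\rho^2,\delta m_0\}\big\rceil.$$
Then $m^2\le\delta B$ and $km\le2\delta\rho^2\ell$. Let $g$ be the largest perfect square not exceeding $\delta B/m^2$, so that $\delta B/4\le m^2g\le\delta B$. We check the three constraints on $\mathcal P(k,m,g)$.

- **Features.** We have $kmg\le\delta^2\Lambda B/m\le\delta\Lambda^2B/\ell\le d$.
- **Profiles.** By (2), $|\mathcal X|\le ge^{6km}\le Be^{\ell/2}\le B\sqrt{e+n/B}\le n$. The last step holds because $\ell$, and hence $n/B$, is large.
- **Budget.** Theorem 4.4 gives $N_\infty(\varepsilon)\le C_A\delta(2\rho^2+1)B\le B$. If $B\ge\ell\log(e\ell)$, the same bound holds for $N_2(\varepsilon)$.

Finally, $N_1(A\varepsilon)\ge c_Akm^2g\ge c_A\delta^2\Lambda B/8$. ∎

### B.7 Proof of Proposition 4.6

**Part (i).** Ignoring the log gives the second inequality. For the first, put $r(x)=P_{\rm obs}(Y\ne T\mid X=x)$. Along one diagonal of the rectangle (3), the difference $\mu_1-\mu_0$ runs from $-r(x)$ to $1-r(x)$. So there are functions $\tilde\mu_t(x,y)$, affine in $y$, that satisfy (3) and $\tilde\mu_1-\tilde\mu_0=y$ for all $|y|\le\gamma$.

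We can now run a log-based procedure in any model of Assumption 2.1. When it requests profile $x$ and probability $p$, enroll one unit at $x$ and observe $Z$. Give the procedure
$$T'\sim\mathrm{Bern}(p),\qquad Y'\sim\mathrm{Bern}\big(\tilde\mu_{T'}(x,\gamma Z)\big).$$
Because $\tilde\mu_t$ is affine, these data follow a model that satisfies (3) and has CATE $\gamma\tau$. Dividing the output by $\gamma$ gives an $(\varepsilon/\gamma)$-accurate procedure with the same budget and rounds.

**Part (ii).** Let $d=2k$, $\theta=(a,b)\in\mathbb R^k\times\mathbb R^k$, $S=2$, $0<\eta\le\frac12$ and $\varepsilon=\eta/(3A\sqrt k)$. Use two kinds of profile.

- There are $k+1$ *strong* profiles, with effects $a_1,\dots,a_k,\sum_ia_i$ and total mass $\varepsilon^2/2$.
- There are $2k$ equally likely *weak* profiles, with effects $\eta(a_i\pm b_i)$.

In the log, let $Y=T\sim\mathrm{Bern}(\frac12)$. Then (3) says that $\mu_0\le\frac12\le\mu_1$. Consequently $|b_i|\le a_i$ and $\sum_ia_i\le1$.

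*Two rounds.* Put $\delta=1/(126A^2)$. In round one, use $C_Ak\log(ek)$ units to estimate every $a_i$ within $\delta$, with probability at least $0.95$. Keep the indices whose estimate is at least $2\delta$. On that event at most $1/\delta$ are kept, and we abort if there are more. The other indices satisfy $\sum(a_i^2+b_i^2)\le6\delta$.

In round two, use $C_A/\eta^2$ units to estimate every kept weak effect within $\delta\eta$, with probability at least $0.95$. Predict $0$ elsewhere. The squared risk is at most $\varepsilon^2/2+7\delta\eta^2/k=\varepsilon^2$. Choosing $\eta^2$ as a large constant multiple of $1/B$ keeps the total budget below $B$.

*One round.* With budget $N$, some index $i$ receives at most $N/k$ weak-profile units in expectation. Compare the two models with $a=e_i/2$, $b=\pm e_i/2$ and $\mu_t=\frac12+(t-\frac12)\tau$, where $e_i$ is the $i$th basis vector. Both satisfy (3), and they differ only on the two weak profiles of index $i$.

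Their effects are at $L_2(P_X)$ distance at least $\eta/\sqrt{2k}>2A\varepsilon$, while their divergence is at most $\frac43\eta^2N/k$. By Pinsker's inequality, accuracy $A\varepsilon$ requires this divergence to be at least $1.28$. Hence $N\ge0.96k/\eta^2\ge c_AdB$. ∎
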